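# Finite Proofs of Almost-Sure Termination for Invertible Polynomial Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete proof rules for almost-sure termination are complete only relative to arithmetic: their certificates have no fixed shape and cannot be checked mechanically. We remove both limitations for *invertible polynomial loops*. These loops have any number of rational variables, polynomial updates with polynomial inverses, constant probabilities, and bounded demonic nondeterminism. Their only test is for a finite set of terminal states. We prove that every such loop that terminates almost surely is either finite-state or, under a polynomial parametrization, a random walk with finite control on $\mathbb Z$ or $\mathbb Z^2$. From this we derive a sound and complete proof system for the class, with closed-form supermartingales and decidable premises. The system cannot be upgraded to a decision procedure, because almost-sure termination is undecidable already for demonic walks on $\mathbb Z^2$. For invertible affine loops without nondeterminism, we show that almost-sure termination is decidable and the termination probability is computable, although it is undecidable whether that probability is positive.

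## 1 Introduction

A probabilistic program is *almost-surely terminating* (AST) if it halts with probability one however its nondeterminism is resolved. Majumdar and Sathiyanarayana [18] proved that, for discrete probabilistic choice and bounded nondeterminism, AST can always be certified by a supermartingale together with a variant. Complete rules have since been given for general Markov processes [16] and for $\omega$-regular properties [1].

The completeness in [18] is relative. The supermartingale is assembled from the program's own reachability probabilities, and checking it requires an oracle for arithmetic. For arbitrary programs this is unavoidable, since AST is $\Pi^0_2$-hard [13].

Yet the showcase of [18], the two-dimensional random walker, has a supermartingale built from a logarithm. It is natural to ask how far certificates of this kind reach. Kordabad et al. [15] showed that polynomial templates are incomplete. They also characterized almost-sure reachability for linear systems with additive noise, where a logarithm and the dimension two appear again. Their characterization concerns one update matrix and no nondeterminism.

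We show that, in a large class of nonlinear programs, random walkers account for *every* infinite-state instance of AST. The class consists of the loops

$$\textbf{while } x\notin T \textbf{ do } \mathit{body},$$

where $T$ is finite and the body combines invertible polynomial assignments by probabilistic and demonic choice, without further tests. Guard-free bodies are a standard model in the analysis of polynomial programs [23]. The number of variables and the degrees are arbitrary, and the updates need not commute. Reachability is undecidable in this class.

**Qualitative Termination.** Pólya proved that the simple random walk on $\mathbb Z^r$ is recurrent exactly when $r\le2$. Our key result extends this threshold to all invertible polynomial loops. Either the loop is a walk with finite control on $\mathbb Z^r$ with $r\le 2$, or its state graph satisfies the isoperimetric inequality of $\mathbb Z^3$. In the second case, AST forces the loop to be finite-state.

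The proof is $p$-adic. Near the initial state, a finite-index group of updates is generated by flows of vector fields. A nonzero bracket of two fields always supplies three dimensions' worth of expansion.

We then analyze the remaining walks and obtain a proof rule with a single supermartingale template. A proof consists of finitely many rational numbers and polynomials, and an algorithm checks it. Hence AST is recursively enumerable for the class. We show that it is also undecidable, and that it becomes $\Pi^0_2$-hard once invertibility is dropped.

**Quantitative Termination.** The isoperimetric inequality bounds the probability of terminating from far away. This gives algorithms for the termination probability, and for AST, in two cases: invertible affine loops without nondeterminism, and invertible loops that are not virtually commutative. The first case solves an almost-sure version, for any number of invertible matrices, of the orbit problem of Kannan and Lipton [14].

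**Other Related Work.** AST is decidable for constant probability programs [11] and for one-counter games [5]. The updates in those models are translations. Our undecidability result is closest to those for robot games [24] and for decision processes over vector addition systems [2]. Unlike those, it concerns almost-sure termination under all schedulers of a walk with no tests or blocking and with zero drift.

Varopoulos proved that a finitely generated group is recurrent only if it is virtually $\mathbb Z^r$ with $r\le2$; see [28], and [12] for closed linear groups. That theorem concerns Cayley graphs. A program moves on an *orbit*, and for general actions the theorem fails: even free groups have faithful actions of linear growth. Le Boudec and Matte Bon [17] prove lower bounds on the growth of actions of solvable groups, but growth alone does not imply transience. We know of no earlier analogue of Varopoulos's theorem for orbits of arbitrary finitely generated groups of polynomial automorphisms.

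We borrow several tools:

- The $p$-adic flows are due to Bell [4] and Poonen [26]. Cantat and Xie [7] applied them to groups, and [6, 27] use them to study orbit closures.
- Commutators give short words in congruence subgroups in [9].
- Our passage from short words to isoperimetry follows Coulhon and Saloff-Coste [8].
- Nash's heat kernel argument and the comparison of a chain with its symmetrization are classical [28].
- Logarithmic Lyapunov functions are treated in [21], and the effect of varying the covariance of a walk in [10, 25].

*Contributions.*

1. Every infinite-state AST invertible loop is a walk on $\mathbb Z$ or $\mathbb Z^2$ with finite control (Theorem 2.5).
2. AST of invertible loops has a sound and complete proof system with decidable premises (Theorem 3.6), and is $\Sigma^0_1$-complete (Theorem 3.8).
3. For invertible loops that are affine without nondeterminism, or are not virtually commutative, the termination probability is computable and AST is decidable (Theorem 4.1 and Corollary 4.2).

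## 2 Probabilistic Programs

### 2.1 Syntax and Semantics

**Definition 2.1 (Loops).** A *polynomial loop* $\mathcal G$ consists of:

- a finite set $L$ of locations, each with a nonempty finite set of *actions*;
- for each action $a$, a finite set of *edges* $e$, each with a target location, a rational probability $p_e>0$, and a polynomial update $f_e:\mathbb Q^d\to\mathbb Q^d$, where $\sum_{e\in a}p_e=1$;
- an initial state $s_0=(l_0,x_0)$ and a finite set $T\subseteq L\times\mathbb Q^d$ of *terminal* states.

The *control graph*, formed by the locations and edges, must be strongly connected. The loop is *invertible* if every $f_e$ has a polynomial inverse, and *affine* if every $f_e$ has degree at most one. It has *no nondeterminism* if each location has one action.

Invertible updates include all invertible matrices and all assignments $x_i:=cx_i+F$, where $c\ne0$ and $F$ is a polynomial in the other variables.

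At a state $(l,x)$, a *scheduler* picks an action of $l$. It may randomize and may consult the edges taken so far. An edge $e$ of that action is then drawn with probability $p_e$, and the run moves to $(l',f_e(x))$, where $l'$ is the target of $e$. We write $\mathbb E_a$ for the average over the edges of $a$. Randomized schedulers are mixtures of deterministic ones, so allowing them changes no result below.

**The State Graph.** Let $\mathcal G$ be invertible. A *walk* in the control graph may traverse edges in either direction, using $f_e^{-1}$ when it goes backwards. It therefore defines a polynomial bijection. The closed walks at $l_0$ define a finitely generated group $\Gamma$. The *length* of $g\in\Gamma$ is the least length of a closed walk defining it. We call $\mathcal G$ *virtually commutative* if $\Gamma$ has a finite-index subgroup $\Lambda$ whose elements commute on $\Lambda x_0$.

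The *state graph* $\Omega$ consists of the states obtained from $s_0$ by walks, together with the transitions between them. It does not depend on $T$. For $A\subseteq\Omega$, let $\partial A$ be the set of edges with exactly one endpoint in $A$.

Let $P$ be the Markov chain on $\Omega$ in which actions are picked uniformly. Let $m$ be the stationary distribution of the induced chain on $L$, and put $m(l,x)=m(l)$. Since the updates are bijections, $m$ is an invariant measure for $P$. Norms and inner products of functions on $\Omega$ refer to $m$. For finitely supported $u$, invariance gives

$$\mathcal E(u):=\sum_{s,s'}m(s)P(s,s')\,(u(s)-u(s'))^2=2\langle u,u-Pu\rangle. \tag{1}$$

### 2.2 The Termination Problem

Runs are infinite, and a run *terminates* if it visits $T$. Let $\Pr_{\rm term}(\mathcal G)$ be the infimum over schedulers of the probability of termination. The loop is AST if this number is $1$.

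Let $S$ be the set of states reachable from $s_0$ along paths that avoid $T$. The loop is *finite-state* if $S$ is finite. An AST loop is also AST when started anywhere in $S$.

Put $\mathrm{Attr}_0=T$. Obtain $\mathrm{Attr}_{n+1}$ by adding to $\mathrm{Attr}_n$ every state all of whose actions have a successor in $\mathrm{Attr}_n$. Membership in $\mathrm{Attr}_n$ is decidable. From $\mathrm{Attr}_n$, every scheduler terminates within $n$ steps with probability at least $(\min_e p_e)^n$. From a state outside all the $\mathrm{Attr}_n$, some scheduler avoids $T$ forever. So in an AST loop, each state of $S$ lies in some $\mathrm{Attr}_n$.

### 2.3 The Dichotomy Theorem

A *walker* of rank $r$ is a loop with locations $Q$, states $Q\times\mathbb Z^r$, initial state $(q_0,0)$, and updates $z\mapsto z+v_e$ with $v_e\in\mathbb Z^r$. We write $q_e$ for the target of $e$.

**Definition 2.2 (Charts).** A *chart* of rank $r$ for $\mathcal G$ consists of the following.

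- A walker $\mathcal W$ of rank $r$, with terminal set $T_{\mathcal W}$.
- A map $\pi:Q\to L$ with $\pi(q_0)=l_0$. The actions and edges of $q$ are copies of those of $\pi(q)$, with the same probabilities. The copy of an edge into $l'$ ends in $\pi^{-1}(l')$.
- Invertible polynomial maps $g_1,\dots,g_r$ and $h_q$ for $q\in Q$, with $h_{q_0}=\mathrm{id}$.
- An algebraic set $\mathcal X\subseteq\mathbb C^d$, defined over $\mathbb Q$, that contains $x_0$ and is preserved by each $g_i^{\pm1}$.

Write $g^z=g_1^{z_1}\cdots g_r^{z_r}$. We require that, on $\mathcal X$,

$$g_ig_j=g_jg_i,\qquad f_e\,h_q=h_{q_e}\,g^{v_e}\quad\text{for every edge $e$ leaving $q$}.$$

We also require that $\Phi(q,z)=(\pi(q),h_qg^zx_0)$ map $T_{\mathcal W}$ into $T$. The chart is *faithful* if $T_{\mathcal W}=\Phi^{-1}(T)$ and the state graph of $\mathcal W$ is all of $Q\times\mathbb Z^r$.

Whether given data form a chart is decidable by Gröbner bases. The map $\Phi$ sends each run of $\mathcal W$ to the run of $\mathcal G$ with the same edges, and the two loops have the same schedulers. Thus $\Pr_{\rm term}(\mathcal G)\ge\Pr_{\rm term}(\mathcal W)$, with equality for faithful charts.

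**Theorem 2.3 (Dichotomy).** *Every invertible loop satisfies at least one of the following.*

*(a) It has a faithful chart of rank at most $2$.*

*(b) There is a constant $C$ such that $|A|^{2/3}\le C|\partial A|$ for all finite $A\subseteq\Omega$.*

*For affine invertible loops, an algorithm returns such a chart or such a constant. For invertible loops that are not virtually commutative, (b) holds and an algorithm returns $C$.*

The proof is in Appendix A. To use it, let $N_n$ be the set of states from which $T$ can be reached in fewer than $n$ steps. By invertibility, $N_n$ is finite and computable.

**Lemma 2.4 (Escape).** *In case (b), there is a constant $C'$, computable from $C$ and $\mathcal G$, with the following property. From any state of $\Omega\setminus N_n$, the chain $P$ visits $T$ with probability at most $C'n^{-1/2}$.*

*Proof.* All constants below are computable, and all functions are nonnegative and finitely supported. Applying (b) to the level sets of $w$ gives

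$$\|w\|_{3/2}\le C_1\sum_{\text{edges }ss'}|w(s)-w(s')|.$$

Take $w=u^4$ and use $|a^4-b^4|\le4|a-b|\max(a,b)^3$. By Cauchy–Schwarz, $\|u\|_6^4\le C_2\,\mathcal E(u)^{1/2}\|u\|_6^3$. Hölder's inequality $\|u\|_2\le\|u\|_1^{2/5}\|u\|_6^{3/5}$ then yields

$$\|u\|_2^{10/3}\le C_3\,\mathcal E(u)\,\|u\|_1^{4/3}.$$

The lazy chain $R=(I+P)/2$ has the same hitting probabilities as $P$, and it preserves $\|\cdot\|_1$. Since $R(s,s)\ge1/2$,

$$\|u\|_2^2-\|Ru\|_2^2=\sum_s m(s)\operatorname{Var}_{R(s,\cdot)}(u)\ge\mathcal E(u)/4.$$

So $a_n=\|R^n\mathbf 1_t\|_2^2$ satisfies $a_{n+1}\le a_n-a_n^{5/3}/(4C_3)$. Hence $a_n^{-2/3}$ grows by at least $1/(6C_3)$ at each step, and $a_n\le C_4n^{-3/2}$.

The adjoint $R^*$ is the lazy reversed chain. It has the same form $\mathcal E$, so it obeys the same bound. Therefore

$$m(s)R^n(s,t)=\big\langle (R^*)^{\lfloor n/2\rfloor}\mathbf 1_s,\;R^{\lceil n/2\rceil}\mathbf 1_t\big\rangle\le C_5n^{-3/2}.$$

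Sum this over $t\in T\cap\Omega$ and over all times from $n$ on. ∎

**Theorem 2.5 (Pólya's theorem for loops).** *An AST invertible loop is finite-state or has a faithful chart of rank $1$ or $2$.*

*Proof.* In case (b), Lemma 2.4 gives $S\subseteq N_n$ as soon as $C'n^{-1/2}<1$. In case (a) with rank $0$, the set $S$ lies in the finite image of $\Phi$. ∎

## 3 Almost-Sure Termination

### 3.1 The Finite-State Rule

For finite-state loops we use a form of McIver and Morgan's variant rule [20]. The least $n$ with $s\in\mathrm{Attr}_n$ serves as the variant.

> **Proof Rule 1 (Finite-State Rule).** Supply a number $N$ and a finite set $K\subseteq\mathrm{Attr}_N$ that contains $s_0$ and all successors of its non-terminal states.

By Section 2.2, this rule is sound, and it applies to every finite-state AST loop with $K=S\cup T$.

### 3.2 Our Rule

For a radius $\rho$, call the connected components of $\{z\in\mathbb R^r:|z|>\rho\}$ the *ends*. There are two ends in rank $1$ and one in rank $2$.

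Our template has four kinds of rational parameters: vectors $w_q$, symmetric matrices $B_q$, a positive definite matrix $\Sigma$, and a number $c>0$. Put

$$y=z+w_q,\qquad \|y\|=(y^\top\Sigma^{-1}y)^{1/2},\qquad \varphi(y)=\ln(\|y\|-c),$$

and define

$$H(q,z)=(\|y\|-c)\Big(1+\tfrac12\operatorname{tr}\big(B_q\nabla^2\varphi(y)\big)\Big). \tag{2}$$

The function $H$ is semialgebraic and tends to infinity with $|z|$.

> **Proof Rule 2 (Walker Rule).** Supply:
>
> 1. a chart of rank $r\in\{1,2\}$, with walker $\mathcal W$;
> 2. a rational $\rho>\max_e|v_e|$, a finite set $K$ of states of $\mathcal W$, and a union $D$ of ends, such that $\mathrm{Inv}=K\cup(Q\times(D\cap\mathbb Z^r))$ contains $(q_0,0)$ and all successors of its non-terminal states;
> 3. for each end in $D$, a function $H$ of the form (2) such that, for every $q$, every real $z$ in that end, and every action $a$ of $q$:
>    - $\|y\|>c$ and $H\ge1$ hold at $(q,z)$ and at its successors, and
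>    - $\prod_{e\in a}H(q_e,z+v_e)^{p_e}<H(q,z)$;
> 4. a number $N$ such that $K\subseteq\mathrm{Attr}_N$ in $\mathcal W$.

The rule keeps the division of labor of [18]. The supermartingale $V=\ln H$ brings the run back to $K$, and the variant in premise 4 takes it from $K$ to termination.

Every premise is decidable. Premise 2 needs checking only on $K$ and within one step of the ball $|z|\le\rho$. Since the $p_e$ are rational, premise 3 is a first-order sentence over the real field, so Tarski's algorithm decides it.

**Lemma 3.1 (Soundness).** *If Rule 2 applies, then $\mathcal G$ is AST.*

*Proof.* It suffices to treat $\mathcal W$. Start in an end of $D$, and stop when the run terminates or leaves that end. Since $\rho>\max|v_e|$, no step joins two different ends. So a run that leaves the end without having terminated enters $K$.

The stopped process $V=\ln H$ is a nonnegative supermartingale. Almost surely it is bounded, and its one-step expected decrements have a finite sum. A run that is never stopped and has bounded $V$ visits only finitely many states. At these states the decrements have a positive lower bound. Such runs therefore have probability zero.

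So almost every run terminates or visits $K$ infinitely often. Each visit to $K$ leads to termination within $N$ steps with probability at least $(\min p_e)^N$. ∎

For completeness, we first show that the reachable states have the shape required by premise 2.

**Lemma 3.2.** *In an AST invertible loop, $\partial S$ is finite.*

*Proof.* Put $T'=T\cap\Omega$. For finite $A\subseteq S$, let $u_A(s)$ be the probability that $P$, started at $s$, reaches $T'$ before leaving $A\cup T'$. Then $u_A=Pu_A$ on $A$, $u_A=1$ on $T'$, and $u_A=0$ elsewhere. By (1), $\mathcal E(u_A)\le2|T|$.

As $A$ increases to $S$, AST implies that $u_A$ tends pointwise to the indicator of $S\cup T'$. By Fatou's lemma, this set has finite boundary. Since $T'$ is finite, so does $S$. ∎

Next we need some standard facts about the finite control of a walker. For $b:Q\to\mathbb R$ and an action $a$ of $q$, put

$$(\delta b)_a=\mathbb E_a[b_{q_e}]-b_q.$$

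A *circulation* is a probability vector $\mu$ on actions with $\langle\mu,\delta b\rangle=0$ for all $b$. For any rational vector $\gamma$ indexed by actions, linear programming duality gives

$$\min_b\max_a\,(\gamma+\delta b)_a=\max_\mu\,\langle\mu,\gamma\rangle, \tag{3}$$

and the minimum is attained at a rational $b$. The uniform scheduler gives a rational circulation $\mu^\circ$ with all entries positive. Pairing with $\mu^\circ$ yields the following consequence of (3):

$$\text{if }\langle\mu,\gamma\rangle=0\text{ for all }\mu,\text{ then }\gamma+\delta b=0\text{ for some rational }b. \tag{4}$$

A circulation $\mu$ defines a memoryless scheduler on the locations it charges, which picks actions in proportion to $\mu$. These locations form a closed set, and $\mu$ is stationary. Call $\mu$ *ergodic* if the resulting chain is irreducible. Positive circulations are ergodic, and every circulation is a convex combination of ergodic ones.

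A vector $u\ne0$ *points into* an end if all large positive multiples of $u$ lie in that end. The end is *balanced* if there are rational $w_q$ such that the corrected steps $\xi_e=v_e+w_{q_e}-w_q$ satisfy the following two conditions.

- **(B1)** $\langle u,\mathbb E_a\xi\rangle\le0$ for every action $a$ and every $u$ pointing into the end. In rank $2$, this says $\mathbb E_a\xi=0$.
- **(B2)** Put $\Sigma_a=\mathbb E_a[\xi\xi^\top]$. The matrices $\Sigma(\mu)=\sum_a\mu_a\Sigma_a$, for $\mu$ a circulation, are positive definite and pairwise proportional.

**Lemma 3.3.** *Let $\mathcal W$ be an AST walker of rank $1$ or $2$. If $S$ contains all states over an end, then that end is balanced.*

*Proof.* Let $u$ point into the end, and let $\mu$ be ergodic. Under $\mu$, the sequence $\langle u,z_n-z_0\rangle$ cannot be bounded below with positive probability. Otherwise, a run started far enough in direction $u$ would avoid the finite terminal set with positive probability.

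By the ergodic theorem, $z_n/n\to\sum_a\mu_a\mathbb E_av$ almost surely. So $\langle u,\sum_a\mu_a\mathbb E_av\rangle\le0$ for ergodic $\mu$, and hence for all $\mu$. Now (3) in rank $1$, or (4) in rank $2$, provides $w$ satisfying (B1). Put $y_n=z_n+w_{q_n}$.

Suppose $u^\top\Sigma(\mu)u=0$ with $\mu$ ergodic and $u\neq0$. Then $\langle u,y_n\rangle$ is constant under $\mu$. One of $\pm u$ points into the end, so this is impossible. Thus every $\Sigma(\mu)$ is positive definite.

It remains to prove proportionality in rank $2$. If it fails, choose real linear coordinates in which $\Sigma(\mu^\circ)=I$ and some $\Sigma(\mu)$ is diagonal with a larger first entry. For small $\epsilon>0$, the vectors

$$\mu^\pm=\frac{\mu^\circ\pm\epsilon\mu}{1\pm\epsilon}$$

are positive circulations. Moreover, $\Sigma(\mu^\pm)$ is a positive multiple of $I+\eta_\pm\operatorname{diag}(1,-1)$, with $\eta_+>0>\eta_-$. We construct a scheduler that escapes by switching between them.

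In polar coordinates $(t,\theta)$, let $\psi=-\ln t-\kappa\cos4\theta$. Then

$$t^2\Delta\psi=16\kappa\cos4\theta,\qquad t^2(\partial_1^2-\partial_2^2)\psi=2\cos2\theta+O(\kappa).$$

With $\eta=\min(\eta_+,-\eta_-)$, we get

$$\min_\pm\; t^2\big(\Delta+\eta_\pm(\partial_1^2-\partial_2^2)\big)\psi\;\le\;16\kappa\cos4\theta-\eta\,|2\cos2\theta+O(\kappa)|.$$

The right side is negative when $\cos4\theta<0$. When $\cos4\theta\ge0$, we have $|2\cos2\theta|\ge\sqrt2$, so it is negative for small $\kappa>0$. Fix such a $\kappa$. The left side is a continuous function of $\theta$ alone, so it is bounded away from zero.

Now put $\Psi=e^{\alpha\psi}$, so that $\nabla^2\Psi=\alpha\Psi\,(\nabla^2\psi+\alpha\nabla\psi\nabla\psi^\top)$. For small $\alpha>0$, there is $\beta>0$ with

$$\min_\pm\operatorname{tr}\big(\Sigma(\mu^\pm)\nabla^2\Psi\big)\le-\beta\,t^{-\alpha-2}.$$

The scheduler works in blocks of $n$ steps. In each block it follows the circulation that attains this minimum at the block's starting point. Since $y$ is a martingale, its increment over the block has mean zero and covariance $n\Sigma(\mu^\pm)+o(n)$, uniformly in the starting location. By Taylor's theorem, the expected change of $\Psi$ over a block is at most

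$$\big(-\beta n/2+o(n)\big)\,t^{-\alpha-2}+O_n(t^{-\alpha-3}).$$

Fix $n$ large. Then fix $R$ so that, for $t\ge R$, this change is negative and the block cannot meet a terminal state or the point $y=0$.

Sampled between blocks, $\Psi$ is a positive supermartingale until $t<R$. It is bounded away from zero on $0<t<R$, and it tends to zero at infinity. So from a distant state, with positive probability, the sampled run never enters $t<R$. This contradicts AST. ∎

**Lemma 3.4.** *A balanced end has a function $H$ that satisfies premise 3 for all large $\rho$.*

*Proof.* Let $\Sigma=\Sigma(\mu^\circ)$ and $\sigma_a=\operatorname{tr}(\Sigma^{-1}\Sigma_a)/r$. By (B2), $\Sigma(\mu)=\langle\mu,\sigma\rangle\Sigma$ and $\langle\mu,\sigma\rangle>0$ for all $\mu$.

Applying (4) entrywise gives symmetric matrices $B'_q$ with $\Sigma_a+(\delta B')_a=\sigma_a\Sigma$. Applying (3) to $-\sigma$ gives $b$ with $\tau_a:=\sigma_a-(\delta b)_a>0$ for all $a$. So $B_q=B'_q-b_q\Sigma$ satisfies

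$$\Sigma_a+(\delta B)_a=\tau_a\Sigma.$$

Write $t=\|y\|$. For $t\ge2c$ and $1\le k\le3$, the $k$-th derivatives of $\varphi$ are $O(t^{-k})$, *with constants independent of $c$*. Let $c$ be large, and let $\rho$ be large enough that $t\ge3c$ on the end. Then $t\ge2c$ along every step from the end, and at both endpoints $H\ge1$ and

$$\ln H=\varphi+\tfrac12\operatorname{tr}(B_q\nabla^2\varphi)+O(t^{-4}).$$

By Taylor's theorem, the expected change of $\ln H$ under $a$ is

$$\langle\nabla\varphi,\mathbb E_a\xi\rangle+\tfrac12\tau_a\operatorname{tr}(\Sigma\nabla^2\varphi)+O(t^{-3}).$$

For large $\rho$, the first term is nonpositive by (B1). The trace is the Laplacian of $\varphi$ in the coordinates $\Sigma^{-1/2}y$, so

$$\operatorname{tr}(\Sigma\nabla^2\varphi)=-\frac1{(t-c)^2}+\frac{r-1}{t(t-c)}\le-\frac{c}{t^3}.$$

The error constant does not depend on $c$. Hence the expected change is negative once $c$ is large. ∎

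**Lemma 3.5 (Completeness).** *Rule 2 applies to every AST invertible loop that is not finite-state.*

*Proof.* Theorem 2.5 gives a faithful chart of rank $1$ or $2$. Its walker $\mathcal W$ is AST. By Lemma 3.2, the set $S_{\mathcal W}$ of its reachable non-terminal states has finite boundary.

The state graph $Q\times\mathbb Z^r$ is connected and invariant under translations. So any two states whose positions differ by at most $1$ are joined by a walk of bounded length. For large $\rho$, the set $S_{\mathcal W}$ therefore contains all or none of the states over each end.

Let $D$ be the union of the ends it contains. Lemmas 3.3 and 3.4 give premise 3, after enlarging $\rho$. We may assume that $T_{\mathcal W}$ lies in $|z|\le\rho$. Take $\mathrm{Inv}=S_{\mathcal W}\cup T_{\mathcal W}$, and let $K$ be its part with $|z|\le\rho$. Each state of the finite set $K$ lies in some $\mathrm{Attr}_n$, which gives premise 4. ∎

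We have proved our main theorem.

**Theorem 3.6.** *An invertible polynomial loop is AST if and only if Rule 1 or Rule 2 applies to it. Both rules have finite certificates and decidable premises.*

**Example 3.7.** For the simple walker on $\mathbb Z^2$, one can take $H=|z|-1$ with $\rho$ large. By symmetry the third-order terms cancel, and the expected change of $\ln H$ is $-\frac14|z|^{-3}+O(|z|^{-4})$.

Exempting a finite set $K$ is useful even here. The function $\sqrt{\ln(1+|z|)}$, proposed for all states in the April 2024 version of [18], equals $0.939$ at $(1,1)$, while its average over the four neighbors is $0.958$.

Now consider two loops that start at $(1,1)$ and exit at $(0,0)$. Each chooses uniformly among two maps and their inverses.

- The maps $(x+1,\,y+2x+1)$ and $(x,\,y+1)$ give the simple walker in the coordinates $(x,\,y-x^2)$. This loop is AST.
- The maps $(x+1,\,y)$ and $(x,\,y+x)$ give a loop that is not AST. The commutator of their $n$-th powers shifts $y$ by $\pm n^2$, so the loop is not virtually commutative. As $S$ is infinite, Theorem 2.3 and Lemma 2.4 rule out AST.

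### 3.3 Undecidability

Theorem 3.6 makes AST recursively enumerable. The search for a proof cannot be bounded, and the obstacle is the variant.

**Theorem 3.8.** *AST of invertible polynomial loops is $\Sigma^0_1$-complete. Hardness holds for walkers of rank $2$ with at most one terminal state, in which every action has mean zero and covariance a positive multiple of $I$.*

*Proof.* Encode a Turing machine as a cellular automaton with alphabet $\mathcal C$ and local rule $R:\mathcal C^3\to\mathcal C$. Initially, cell $0$ holds $\mathsf{start}$ and all other cells hold $\mathsf{blank}$. The machine halts exactly when a symbol of some set $\mathcal C_h\subseteq\mathcal C$ appears.

Take the locations $\mathcal C\cup\{\mathsf{seed},\mathsf{left},\mathsf{right},\star\}$. We give each location $q$ a positive Boolean formula $\beta_q$. At position $z$, the atom $[q',v]$ means "$(q',z+v)$ is marked".

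$$\begin{aligned}
\beta_{\mathsf{seed}}&=\text{false},\\
\beta_{\mathsf{left}}&=[\mathsf{seed},(1,0)]\vee[\mathsf{left},(1,0)],\\
\beta_{\mathsf{right}}&=[\mathsf{seed},(-1,0)]\vee[\mathsf{right},(-1,0)],\\
\beta_\gamma&=\textstyle\bigvee_{R(\gamma_1,\gamma_2,\gamma_3)=\gamma}\;[\gamma_1,(-1,-1)]\wedge[\gamma_2,(0,-1)]\wedge[\gamma_3,(1,-1)],\\
\beta_\star&=\textstyle\bigvee_{\gamma\in\mathcal C_h}[\gamma,0].
\end{aligned}$$

Add the disjunct $[\mathsf{seed},0]$ to $\beta_{\mathsf{start}}$, and add $[\mathsf{left},0]\vee[\mathsf{right},0]$ to $\beta_{\mathsf{blank}}$.

Mark $(\mathsf{seed},0)$, and repeatedly mark each state whose formula holds. By induction, $(\gamma,(i,t))$ gets marked exactly when $t\ge0$ and cell $i$ holds $\gamma$ at time $t$. So some $\star$-state gets marked exactly when the machine halts.

Write each $\beta_q$ in conjunctive normal form, where false is one empty clause. For each clause, give $q$ an action with the following equally likely edges:

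- for each atom $[q',v]$ of the clause, one edge to $q'$ with step $v$;
- for each such atom, three edges to $\star$, whose steps are $v$ rotated by $90^\circ$, $180^\circ$ and $270^\circ$;
- four further edges to $\star$, with the four unit steps.

By rotational symmetry, every action has mean zero and covariance a positive multiple of $I$. Start at $(\star,0)$, make $(\mathsf{seed},0)$ terminal, and delete the locations not reachable from $\star$. The control graph is then strongly connected.

Suppose the machine does not halt, so that no $\star$-state is marked. If every action of a state has a marked successor, then these successors come from atoms, and the state itself is marked. Thus every $\mathrm{Attr}_n$ consists of marked states, and none contains $(\star,0)$. The walker is not AST.

Suppose the machine halts. Every marked state lies in some $\mathrm{Attr}_n$, so some $\star$-state does. Through the unit steps, every $\star$-state does, and then every state does. The end is balanced with $w=0$. By Lemma 3.4, Rule 2 applies with $\mathrm{Inv}$ the set of all states. ∎

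## 4 Quantitative Termination

### 4.1 Computing Termination Probabilities

**Theorem 4.1.** *Consider invertible loops that are affine without nondeterminism, or that are not virtually commutative. Given such a loop and a rational $\epsilon>0$, one can compute $\Pr_{\rm term}$ to within $\epsilon$.*

*Proof.* Apply the algorithms of Theorem 2.3.

Suppose they return a constant $C$. Let $v_n$ be the least probability, over schedulers, of reaching $T$ before leaving $N_n$. This is the value of a finite Markov decision process, so it is computable. A scheduler attaining $v_n$ can switch to uniform choices when it leaves $N_n$. By Lemma 2.4,

$$v_n\le\Pr{}_{\rm term}\le v_n+C'n^{-1/2}.$$

Otherwise, we have a faithful chart whose walker has no nondeterminism. Its only circulation is $\mu^\circ$. Compute the drift $\bar v=\sum_a\mu^\circ_a\mathbb E_av$.

*Case $\bar v\ne0$.* By (4), there is $b$ such that $\langle\bar v,z_n\rangle+b_{q_n}-n|\bar v|^2$ is a martingale with bounded increments. Since $T_{\mathcal W}$ is finite, the Azuma–Hoeffding inequality gives a computable exponential bound on the probability of being in $T_{\mathcal W}$ at time $n$. So the $n$-step termination probabilities converge at a computable rate.

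*Case $\bar v=0$.* The stationary edge frequencies are positive rationals and are conserved at each location. Clearing denominators and taking an Euler tour gives a directed closed walk that uses every edge and has displacement zero. So every edge of the connected graph $Q\times\mathbb Z^r$ lies on a directed cycle, and all states communicate.

If $T_{\mathcal W}$ is empty, the answer is $0$. Otherwise, every state lies in some $\mathrm{Attr}_n$, and we claim that the answer is $1$. For $r=0$ this is Rule 1. For $r\ge1$, (4) gives $w$ with $\mathbb E_a\xi=0$. The displacements of closed walks exhaust $\mathbb Z^r$ and are signed sums of the $\xi_e$. Hence $\Sigma(\mu^\circ)$ is positive definite, and every end is balanced. By Lemma 3.4, Rule 2 applies with $\mathrm{Inv}$ the set of all states. ∎

### 4.2 Applications to Qualitative Termination

**Corollary 4.2.** *AST is decidable for the loops of Theorem 4.1.*

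*Proof.* Search for a proof by Rule 1 or Rule 2. In parallel, approximate $\Pr_{\rm term}$ until it is seen to be less than $1$. Exactly one search succeeds. ∎

In contrast, $\Pr_{\rm term}>0$ is undecidable for invertible affine loops without nondeterminism. Mihailova's construction [22] gives a finitely generated subgroup of $\mathrm{SL}_4(\mathbb Z)$ with undecidable membership problem. Start at a matrix $M$, multiply by random generators and their inverses, and exit at the identity. This loop terminates with positive probability exactly when $M$ lies in the subgroup.

Both results also cover nonlinear loops without nondeterminism whose updates are all *triangular*. Such an update maps each $x_i$ to $c_ix_i+F_i(x_1,\dots,x_{i-1})$, with $c_i\ne0$. Choose positive weights so that every $F_i$ has weighted degree at most the weight of $x_i$. The updates act by invertible linear maps on the finitely many monomials whose weighted degree is at most the largest weight. Taking these monomials as variables gives an equivalent affine loop.

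## 5 Discussion: The Boundaries of the Class

**Without Invertibility.** The drop from $\Pi^0_2$ to $\Sigma^0_1$ depends on invertibility.

**Proposition 5.1.** *AST of polynomial loops is $\Pi^0_2$-hard, even without nondeterminism. Hence these loops have no sound and complete proof system with decidable proof checking.*

*Proof.* For integer polynomials $F$, the problem $\forall n\in\mathbb N\;\exists y\in\mathbb N^k\;F(n,y)=0$ is $\Pi^0_2$-hard [19]. Put $F^*(n,u,y)=u^{\deg F}F(n/u,y)$. Start at $(n,u,b,y)=(0,1,1,0)$, and repeat the following body until all variables are zero.

```
while coin(1/2): n := n + b
b := 0
for each i: while coin(1/2): y_i := y_i + 1
(n, u) := (n * F*(n,u,y), u * F*(n,u,y))
y := 0
```

The first iteration samples a number $n_0$. Afterwards $n/u=n_0$, until a sample $y$ satisfies $F(n_0,y)=0$. At that point all variables become zero. Every value of $n_0$ and of $y$ has positive probability, and the samples of $y$ are independent. So the loop is AST exactly when the sentence holds. ∎

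**With Further Tests.** Adding zero tests on individual variables to walkers gives probabilistic counter machines, and so restores the general problem. Replacing the finite terminal set by a hyperplane makes even deterministic invertible linear loops encode the Skolem problem.

**Open Cases.** We do not treat control graphs that are not strongly connected. We also leave open whether AST is decidable for all invertible polynomial loops without nondeterminism. Only virtually commutative loops remain, but they include the problem of deciding whether one point lies in the orbit of another under a single polynomial automorphism.

## References

[1] A. Abate, M. Giacobbe, S. Ichtchenko, D. Roy. Complete ω-regular supermartingale certificates. arXiv:2605.21134, 2026.

[2] P. A. Abdulla, R. Ciobanu, R. Mayr, A. Sangnier, J. Sproston. Qualitative analysis of VASS-induced MDPs. arXiv:1512.08824, 2015.

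[3] L. Babai, R. Beals, J.-Y. Cai, G. Ivanyos, E. M. Luks. Multiplicative equations over commuting matrices. SODA, 1996.

[4] J. P. Bell. A generalised Skolem–Mahler–Lech theorem for affine varieties. J. London Math. Soc., 2006.

[5] T. Brázdil, V. Brožek, K. Etessami. One-counter stochastic games. FSTTCS, 2010.

[6] S. Cantat, S. U. Jang. Orbits of automorphism groups of affine surfaces over p-adic fields. arXiv:2410.08579, 2024.

[7] S. Cantat, J. Xie. Algebraic actions of discrete groups: the p-adic method. Acta Math., 2018.

[8] T. Coulhon, L. Saloff-Coste. Isopérimétrie pour les groupes et les variétés. Rev. Mat. Iberoamericana, 1993.

[9] A. Gamburd, M. Shahshahani. Uniform diameter bounds for some families of Cayley graphs. IMRN, 2004.

[10] N. Georgiou, M. V. Menshikov, A. Mijatović, A. R. Wade. Anomalous recurrence properties of many-dimensional zero-drift random walks. Adv. Appl. Probab., 2016.

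[11] J. Giesl, P. Giesl, M. Hark. Computing expected runtimes for constant probability programs. CADE, 2019.

[12] Y. Guivarc'h, C. R. E. Raja. Recurrence and ergodicity of random walks on linear groups and on homogeneous spaces. arXiv:0908.0637, 2009.

[13] B. L. Kaminski, J.-P. Katoen, C. Matheja. On the hardness of analyzing probabilistic programs. Acta Informatica, 2019.

[14] R. Kannan, R. J. Lipton. Polynomial-time algorithm for the orbit problem. J. ACM, 1986.

[15] A. B. Kordabad, R. Majumdar, H. J. Motwani, S. Soudjani. On certificates for almost sure reachability in stochastic systems. arXiv:2507.20194, 2025.

[16] M. Labbadi, R. Majumdar, V. R. Sathiyanarayana, S. Soudjani. Formal reasoning about performance models. arXiv:2609.37728, 2026.

[17] A. Le Boudec, N. Matte Bon. Growth of actions of solvable groups. arXiv:2205.11924, 2022.

[18] R. Majumdar, V. R. Sathiyanarayana. Sound and complete proof rules for probabilistic termination. arXiv, April 2024; POPL, 2025.

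[19] Y. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.

[20] A. McIver, C. Morgan. *Abstraction, Refinement and Proof for Probabilistic Systems.* Springer, 2005.

[21] M. Menshikov, S. Popov, A. Wade. *Non-homogeneous Random Walks.* Cambridge University Press, 2016.

[22] K. A. Mihailova. The occurrence problem for direct products of groups. Dokl. Akad. Nauk SSSR, 1958.

[23] M. Müller-Olm, H. Seidl. Computing polynomial program invariants. Inform. Process. Lett., 2004.

[24] R. Niskanen, I. Potapov, J. Reichert. Undecidability of two-dimensional robot games. arXiv:1604.08779, 2016.

[25] Y. Peres, S. Popov, P. Sousi. Self-interacting random walks. arXiv:1203.3459, 2012.

[26] B. Poonen. p-adic interpolation of iterates. Bull. London Math. Soc., 2014.

[27] K. Terskii. Orbits of p-adic flows: balls, time-one maps and minimal group actions. arXiv:2611.24982, 2026.

[28] W. Woess. *Random Walks on Infinite Graphs and Groups.* Cambridge University Press, 2000.

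## A Proof of the Dichotomy Theorem

Fix an odd prime $p$ that divides no denominator in $x_0$ or in the coefficients of the maps $f_e^{\pm1}$.

### A.1 From Short Words to Isoperimetry

Call $B\subseteq\Gamma x_0$ *spreading* if the following two conditions hold.

- Finitely many $\Gamma$-translates of $B$ cover $\Gamma x_0$.
- For each $j\ge0$, there is a family $\mathcal F_j$ of $p^{3j}$ elements of $\Gamma$, of length $O(p^j)$, such that $g\mapsto gx$ is injective on $\mathcal F_j$ for every $x\in B$.

**Lemma A.1.** *If there is a spreading set, then alternative (b) holds. The constant $C$ is computable from the covering translates and the length bound.*

*Proof.* Choose finitely many walks, say $k$, such that each state of $\Omega$ is carried into $\{l_0\}\times B$ by one of them. Let $A\subseteq\Omega$ be finite and nonempty. One of these walks, $\omega$, serves a subset $A'\subseteq A$ with $|A'|\ge|A|/k$.

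Take the least $j$ with $p^{3j}\ge2|A|$. For each $s\in A'$, at most half the elements of $\mathcal F_j$ send $\omega s$ into $A$. By averaging, there is $g\in\mathcal F_j$ such that $\omega$ followed by $g$ carries at least $|A'|/2$ states of $A'$ out of $A$.

This composite walk has length $n=O(p^j)=O(|A|^{1/3})$. Each of those states crosses $\partial A$ at some step. At any given step, distinct states use distinct edges. Hence $n|\partial A|\ge|A|/(2k)$. ∎

### A.2 Vector Fields and Their Weights

The group $\Gamma$ acts on the finite set $(\mathbb Z/p^2)^d\times\mathrm{GL}_d(\mathbb F_p)$ by $g\cdot(x,M)=(gx,\,g'(x)M)$, where $g'$ is the Jacobian matrix. Let $\Gamma_1$ be the stabilizer of $(x_0,I)$, and put $O_1=\Gamma_1x_0$. The group $\Gamma_1$ has finite index, and Schreier's lemma computes finitely many generators for it.

Use the coordinates $x=x_0+py$, in which $O_1\subseteq\mathbb Z_p^d$. For $g\in\Gamma_1$, Taylor expansion shows that

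$$y\mapsto\frac{g(x_0+py)-x_0}{p}$$

is a polynomial map over $\mathbb Z_p$ that is congruent to the identity modulo $p$, coefficient by coefficient.

Let $\mathcal A$ be the Tate algebra of power series in $y$ over $\mathbb Q_p$ whose coefficients tend to zero. Its norm is the largest absolute value of a coefficient. Each $g\in\Gamma_1$ acts on $\mathcal A$ by the isometric automorphism $U_gF=F\circ g$, and $\|U_g-I\|\le1/p$. As $p$ is odd, the series $D_g=\log U_g$ converges, $\|D_g\|\le1/p$, and $U_g^n=\exp(nD_g)$.

Say that an operator $D$ on $\mathcal A$ with $\|D\|\le1$ *has weight $w$* if there are $k_n\in\Gamma_1$, of length $O(p^{n/w})$, such that

$$\|p^{-n}(U_{k_n}-I)-D\|\le p^{-\lfloor n/w\rfloor}\qquad(n\ge0).$$

Such a $D$ is a derivation. To see this, divide the identity

$$(U-I)(FG)=(U-I)F\cdot UG+F\cdot(U-I)G$$

by $p^n$, with $U=U_{k_n}$, and let $n\to\infty$. So $DF=\sum_i(Dy_i)\,\partial_iF$. Write $D(y)\in\mathbb Z_p^d$ for the value of $(Dy_1,\dots,Dy_d)$ at $y\in\mathbb Z_p^d$. Then

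$$k_n(y)\equiv y+p^nD(y)\pmod{p^{\,n+\lfloor n/w\rfloor}}. \tag{5}$$

**Lemma A.2.** *Each $D_g$ has weight $1$. If $D$ has weight $w$, then $[D_g,D]$ has weight $w+1$.*

*Proof.* For $D_g$, take $k_n=g^{p^n}$ and expand the exponential, using $\|D_g^i/i!\|\le1$.

For the bracket, let $(k_n)$ witness the weight of $D$. Put $a=\lfloor n/(w+1)\rfloor$ and $b=n-a$, so that $b\ge wa$. Write

$$U_1=U_g^{p^a}=I+p^aE_1,\qquad U_2=U_{k_b}=I+p^bE_2.$$

Then

$$U_1U_2U_1^{-1}U_2^{-1}-I=p^n\,[E_1,E_2]\,U_1^{-1}U_2^{-1}.$$

Each of $E_1-D_g$, $E_2-D$, $U_1^{-1}-I$ and $U_2^{-1}-I$ has norm at most $p^{-a}$. This gives the required estimate. The operator $U_1U_2U_1^{-1}U_2^{-1}$ comes from a commutator in $\Gamma_1$ of length $O(p^a+p^{b/w})=O(p^{n/(w+1)})$. ∎

**Lemma A.3.** *Let $D_1,\dots,D_k$ have weights $w_1,\dots,w_k$ with sum $3$. If the vectors $v_i=D_i(y_*)$ are linearly independent at some $y_*\in O_1$, then there is a spreading set.*

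*Proof.* Let $\kappa$ be the $p$-adic valuation of a nonzero $k\times k$ minor of the $v_i$. By Cramer's rule,

$$\sum_i c_iv_i\not\equiv0\pmod{p^{\kappa+1}}\quad\text{unless $p$ divides all the integers $c_i$.} \tag{6}$$

Let $B=\{y\in O_1:y\equiv y_*\bmod p^{\kappa+1}\}$. The group $\Gamma_1$ permutes the finitely many residue classes modulo $p^{\kappa+1}$. So finitely many translates of $B$ cover $O_1$, and hence finitely many cover $\Gamma x_0$.

Let $(k_{i,n})_n$ witness the weight of $D_i$, and put $n_0=3(\kappa+1)$. For $n\ge n_0$, the element $k_{i,n}$ preserves $B$, and (5) gives

$$k_{i,n}(y)\equiv y+p^nv_i\pmod{p^{\,n+\kappa+1}}\qquad(y\in B). \tag{7}$$

Let $\mathcal F_j$ consist of the products

$$\prod_n\prod_i k_{i,n}^{\,c_{i,n}},\qquad 0\le c_{i,n}<p,\quad n_0\le n<n_0+w_ij,$$

with $n$ increasing from left to right. There are $p^{3j}$ choices of digits. Summing geometric series shows that each product has length $O(p^j)$.

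Take two different choices of digits, and let $n$ be the first level at which they differ. The factors of lower level form a common left factor, which is a bijection, so we cancel it. By (7), the remaining products send $y\in B$ to points whose difference is

$$p^n\sum_ic_iv_i\pmod{p^{\,n+\kappa+1}}.$$

Here each $c_i$ is congruent modulo $p$ to the difference of the two digits $c_{i,n}$. By (6), the two points are distinct. ∎

### A.3 The Noncommutative Case

**Lemma A.4.** *If $\Gamma_1$ does not commute on $O_1$, then alternative (b) holds, with a computable constant.*

*Proof.* Take $g,h\in\Gamma_1$ that do not commute on $O_1$. Put $X=D_g$, $Y=D_h$ and $Z=[X,Y]$.

First we show that $Z(y_*)\ne0$ for some $y_*\in O_1$. Let $J\subseteq\mathcal A$ be the closed ideal of functions that vanish on $O_1$. It is preserved by $U_g$ and $U_h$, and hence by $X$ and $Y$. If $Z$ vanished on $O_1$, then $Z\mathcal A\subseteq J$. So $X$ and $Y$ would commute on $\mathcal A/J$, and so would their exponentials $U_g$ and $U_h$. Applied to the coordinate functions, this says that $g$ and $h$ commute on $O_1$, a contradiction.

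We claim that one of the following holds at $y_*$.

1. One of $X(y_*)$ and $Y(y_*)$ is linearly independent of $Z(y_*)$.
2. One of $[X,Z](y_*)$ and $[Y,Z](y_*)$ is nonzero.

Suppose both fail, and write $X(y_*)=\alpha Z(y_*)$ and $Y(y_*)=\beta Z(y_*)$. Then every $F\in\mathcal A$ satisfies, at the point $y_*$,

$$XF=\alpha ZF,\qquad YF=\beta ZF,\qquad XZF=ZXF,\qquad YZF=ZYF.$$

Applying these identities in turn, still at $y_*$, gives

$$ZF=XYF-YXF=\alpha ZYF-\beta ZXF=\alpha YZF-\beta XZF=\alpha\beta ZZF-\beta\alpha ZZF=0.$$

This contradicts $Z(y_*)\ne0$ and proves the claim.

By Lemma A.2, the first alternative gives two independent fields of weights $1$ and $2$. The second gives one nonzero field of weight $3$. Lemmas A.3 and A.1 now give (b).

For computability, note that the witnesses $k_n$ in Lemma A.2 are explicit words with explicit length bounds. By (5), they compute the value of each field to any $p$-adic precision. We can therefore search through $g$, $h$, $y_*$ and the two alternatives until a minor is seen to be nonzero. This determines $\kappa$. The covering translates are then found from finite permutation actions. ∎

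If $\mathcal G$ is not virtually commutative, then $\Gamma_1$ does not commute on $O_1$. So Lemma A.4 proves the last assertion of Theorem 2.3.

### A.4 The Commutative Case

Suppose that $\Gamma_1$ commutes on $O_1$. The permutation group it induces there is finitely generated, abelian and transitive, so it acts freely. Let $r$ be its rank. Choose $g_1,\dots,g_r\in\Gamma_1$ that induce a basis of a finite-index subgroup $\mathbb Z^r$.

If $r\ge3$, then $O_1$ is spreading, with

$$\mathcal F_j=\{g_1^ag_2^bg_3^c:0\le a,b,c<p^j\}.$$

Hence (b) holds.

If $r\le2$, let $\Lambda\le\Gamma_1$ be the preimage of this $\mathbb Z^r$, and let $\theta:\Lambda\to\mathbb Z^r$ be the induced surjection. The group $\Lambda$ has finite index in $\Gamma$. Let $\mathcal X$ be the Zariski closure of $O_1$, in the original coordinates. On $\mathcal X$, the $g_i$ commute, and $\lambda=g^{\theta(\lambda)}$ for every $\lambda\in\Lambda$.

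Let $Q$ be the finite set of pairs $(l,f\Lambda)$, where $f$ is the map defined by a walk from $l_0$ to $l$. Choose a representative $h_q$ of each coset, with $h_{q_0}=\mathrm{id}$ for $q_0=(l_0,\Lambda)$. An edge $e$ from $l$ to $l'$ lifts at $q=(l,h_q\Lambda)$ to an edge with

$$q_e=(l',f_eh_q\Lambda),\qquad v_e=\theta\big(h_{q_e}^{-1}f_eh_q\big).$$

The identities of Definition 2.2 hold by construction.

The graph on $Q$ is a finite connected covering of the control graph. Some power of each directed closed walk lifts to a closed walk. So every edge of $Q$ lies on a directed cycle, and $Q$ is strongly connected.

A closed walk defining $\lambda\in\Lambda$ lifts to a closed walk at $q_0$ with displacement $\theta(\lambda)$. Since $\theta$ is surjective, the state graph of the walker is all of $Q\times\mathbb Z^r$.

Finally, the action on $O_1$ is free, so each map $\Phi(q,\cdot)$ is injective. Hence $T_{\mathcal W}=\Phi^{-1}(T)$ is finite. This is a faithful chart, and the dichotomy is proved.

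### A.5 The Algorithm for Affine Loops

We use the following theorem of Babai et al. [3]. *Given commuting invertible rational matrices $M_1,\dots,M_k,M$, one can compute the set of all $n\in\mathbb Z^k$ with $\prod_iM_i^{n_i}=M$. This set is empty or a coset of a lattice.*

Add a constant coordinate, so that the updates are linear. Compute the span $W$ of $O_1$ by closing $x_0$ under the generators of $\Gamma_1$. The group $\Gamma_1$ commutes on $O_1$ exactly when its generators commute on $W$. If they do not, apply Lemma A.4.

If they do, the cited theorem with $M=I$ computes all relations among the generators on $W$. From these we obtain $r$, the $g_i$, $\Lambda$ and $\theta$. For $r\ge3$, Lemma A.1 gives $C$. For $r\le2$, we build the walker of Section A.4, taking $\mathcal X$ to be the affine hull of $O_1$.

It remains to compute $T_{\mathcal W}$. For each $q$ and each $(\pi(q),t)\in T$, we must solve $g^zx_0=t'$, where $t'=h_q^{-1}t$. There is no solution unless $t'\in W$.

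The restrictions of $\Gamma_1$ to $W$ span a commutative algebra with cyclic vector $x_0$. So $M\mapsto Mx_0$ is a linear bijection from this algebra onto $W$. Compute the unique $M$ in the algebra with $Mx_0=t'$. The equation becomes $g^z|_W=M$. If $M$ is singular, there is no solution. Otherwise, the cited theorem solves it. This completes the proof of Theorem 2.3. ∎
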